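# Noise amplification of erasure recovery matrices for a prescribed frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Larson, Scholze and Sun proved that a frame of $N$ vectors in $\mathbb R^n$ or $\mathbb C^n$ which survives any $m$ erasures has an $m$-erasure recovery matrix, and that this matrix can protect the encoder when $n<N-m$. In this article we make their theorem quantitative. Fix $m$ and a number of rows $k$ with $m\le k\le N-n$. Put $d=k-m+1$ in the real case and $d=2(k-m+1)$ in the complex case. We show that every such frame has a recovery matrix which amplifies arbitrary noise in the coefficients by at most $N^{1/2+(m-1)/d}$, times a polynomial in $\ln N$ and in the amplification factor of the frame itself. The exponent cannot be lowered, even for Parseval frames whose own factor is $O(\sqrt{\ln N})$. Gaussian recovery matrices typically have exponent at least $1/2+m/d$.

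*MSC:* 42C15, 60B20, 52C17

*Keywords:* Frames, erasures, erasure recovery matrices, noise amplification, plank problems

## 1. Introduction

A frame encodes a signal as a redundant list of coefficients, so that the signal can be recovered when some of them are lost. Han and Sun [8] recover the lost coefficients with an *erasure recovery matrix*, whose rows are linear relations satisfied by every coefficient sequence. Related methods are the bridging procedure of Larson and Scholze [10] and the moment relations of Han, Mondal, Liu and Nour [7].

Han, Larson, Scholze and Sun [6] observed that a recovery matrix with few rows does not determine the encoding frame. Their main existence theorem [6, Theorems 4.2 and 4.5] says that a frame of length $N$ in dimension $n$ has such a protective matrix for $m$ erasures if and only if it survives any $m$ erasures and $n<N-m$. This theorem gives no bound on the amplification of noise. The noise estimate in [6, Theorem 6.5] concerns a different situation: the frame is built from a Gaussian recovery matrix, the noise is sparse, and the number of rows exceeds the number of erasures by a logarithmic factor.

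Our goal is to determine the cost of protection when the frame is prescribed, the noise is arbitrary, and the number of rows $k$ may be as small as $m$.

The standard approach is to choose the matrix at random and take a union bound over the $D=\binom Nm$ erasure sets, as in the theory of numerically erasure-robust frames [3,4,16]. This costs a factor $D^{1/d}$, with $d$ as in the abstract. Following Rademacher and Shu [13], Shmalo [14] showed that the union bound gives the true exponential rate for square submatrices of a Gaussian matrix of fixed aspect ratio. These results concern random matrices, and do not say how well the best recovery matrix performs.

In Section 4 we improve the union bound. For fixed $k$ we replace $D^{1/d}$ by $(D/(N-n))^{1/d}$, at the price of a power of $\ln N$ and of a condition number of the frame. In Section 5 we prove a lower bound for *all* recovery matrices of certain well-conditioned frames. For fixed $m$ and $k$, it matches the upper bound up to a power of $\ln N$, for every value of $N-n$ from order $\ln N$ to order $N/\ln N$. Corollary 5.5 records the resulting optimal exponent. For example, for real frames with polylogarithmic amplification factor and fixed $k=m$, the optimal worst-case amplification is $N^{m-1/2+o(1)}$. The Gaussian matrices of [6] typically give at least a constant times $N^{m+1/2}$.

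The existence proof is closest in spirit to the plank theorems of Bang [2] and Ball [1], and to the later work of Ortega-Moreno [12] and of Glazyrin, Karasev and Polyanskii [5]. Those theorems find points far from a hypersurface. We claim no gain over them in the cases $m=1$, $d\le2$, or in the complex case $k=m$. For $k>m$ the set to be avoided has higher codimension.

## 2. Frames and erasures

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb F$. Let $G=\{g_j\}_{j=1}^N$ be a frame for $\mathbb F^n$, with analysis operator $\Theta f=(\langle f,g_j\rangle)_{j=1}^N$. We say that $G$ satisfies the *minimal redundancy condition for $m$ erasures* if it still spans after any $m$ vectors are removed. Throughout,
$$
r=N-n,\quad 1\le m\le k\le r,\quad q=k-m+1,\quad d=\beta q,\quad \ell=\beta k,\quad D=\binom Nm .
$$
The letters $C,c$ denote positive absolute constants which may change from line to line. A subscript $\Lambda$ selects the coordinates of a vector, or the columns of a matrix, indexed by $\Lambda$. We write $\sigma_{\min}$ for the least singular value, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse.

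Assume the minimal redundancy condition. For $1\le|\Lambda|\le m$ define
$$
\kappa_\Lambda(G)=\sup_{f\ne0}\frac{\|\Theta f\|}{\|(\Theta f)_{\Lambda^c}\|},\qquad \kappa(G)=\max_{|\Lambda|\le m}\kappa_\Lambda(G).
$$
This is the amplification factor of a receiver who knows the whole frame and uses least squares. No procedure which is exact on noiseless data does better, since the noise may equal $(\Theta f)_{\Lambda^c}$.

Fix an $r\times N$ matrix $H$ with orthonormal rows and $\ker H=\Theta(\mathbb F^n)$. Let $V_\Lambda\subset\mathbb F^r$ be the range of $H_\Lambda$.

**Lemma 2.1.** *We have $\kappa_\Lambda(G)=1/\sigma_{\min}(H_\Lambda)$ and $\kappa(G)^2\ge N/r$.*

**Proof.** Let $P$ be the orthogonal projection onto $\ker H$, and $E$ the coordinate projection onto $\Lambda$. Then
$$
\kappa_\Lambda(G)^{-2}=1-\|EP\|^2=1-\|PE\|^2=\sigma_{\min}(H_\Lambda)^2 .
$$
Some column of $H$ has squared norm at most $r/N$, which gives the second claim. □

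We also use the restricted condition number
$$
\chi=\chi(G)=\kappa(G)\max_{|J|=r}\|H_J\| ,
$$
which satisfies $1\le\chi\le\kappa(G)$.

A *Gaussian matrix* has independent standard Gaussian entries $\xi\in\mathbb F$ with $\mathbb E|\xi|^2=1$. We need two standard facts.

**(G1)** If $X$ is a $p\times p'$ Gaussian matrix with $p\ge p'$, then with probability at least $1-2e^{-t^2}$ all its singular values lie within $C(\sqrt{p'}+t)$ of $\sqrt p$. See [15, Theorem 4.6.1], whose proof applies to both fields.

**(G2)** If $X$ is a $k\times m$ Gaussian matrix, then $\mathbb P\big(\sigma_{\min}(X)\le tq/\sqrt k\big)\le(Ct)^d$ for all $t>0$. See [3, Section 4]; the case $m=1$ is elementary.

## 3. Erasure recovery matrices

We use the definition from [6,8], in the form given in [6, Proposition 3.2(4)].

**Definition 3.1.** A $k\times N$ matrix $M$ over $\mathbb F$ is an *$m$-erasure recovery matrix* for $G$ if $M\Theta=0$ and any $m$ columns of $M$ are linearly independent. It is *encoding frame protected* if $\ker M\ne\Theta(\mathbb F^n)$.

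Protection is automatic when $k<r$. Moreover, if $M$ has rank $k$, the encoders compatible with $M$ and a given decoding frame form an affine space of dimension $n(r-k)$. Thus fewer rows give more protection.

Suppose that the coefficients in $\Lambda$ are erased and the others carry noise $\epsilon$. The reconstruction formula of [6] applies $\Delta_\Lambda=-M_\Lambda^\dagger M_{\Lambda^c}$ to the received data. The error in the completed coefficient sequence is therefore $(\Delta_\Lambda\epsilon,\epsilon)$, and the worst-case amplification is
$$
\kappa_\Lambda(M)=\big(1+\|\Delta_\Lambda\|^2\big)^{1/2}=\|M_\Lambda^\dagger M\|,\qquad \kappa(M)=\max_{|\Lambda|\le m}\kappa_\Lambda(M). \tag{1}
$$
After synthesis with a Parseval dual frame, the error in the signal is at most $\kappa_\Lambda(M)\|\epsilon\|$.

**Lemma 3.2.** *Let $T\ne0$ be a $k\times r$ matrix and let $\theta>0$. Suppose that $\|Tv\|\ge\theta\|T\|\|v\|$ whenever $v\in V_\Lambda$ and $|\Lambda|=m$. Then $G$ has a $k\times N$ $m$-erasure recovery matrix $M$ with orthonormal rows such that $\kappa_\Lambda(M)\le\theta^{-1}\kappa_\Lambda(G)$ for all $|\Lambda|\le m$.*

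**Proof.** Choose a $k\times r$ matrix $U$ with orthonormal rows whose row space contains that of $T$. Then $\|Tv\|\le\|T\|\|Uv\|$. The matrix $M=UH$ has orthonormal rows, $M\Theta=0$, and $\sigma_{\min}(M_\Lambda)\ge\theta\,\sigma_{\min}(H_\Lambda)$. By (1), $\kappa_\Lambda(M)=1/\sigma_{\min}(M_\Lambda)$. Now apply Lemma 2.1. □

For comparison, we record what the usual union bound gives.

**Proposition 3.3.** *Every frame satisfying the minimal redundancy condition for $m$ erasures has a $k\times N$ $m$-erasure recovery matrix with*
$$
\kappa_\Lambda(M)\le C\,\frac{\sqrt{kr}}{q}\,D^{1/d}\,\kappa_\Lambda(G)\qquad(|\Lambda|\le m). \tag{2}
$$

**Proof.** Let $T$ be a $k\times r$ Gaussian matrix. By (G1), (G2) and a union bound, with positive probability $\|T\|\le C\sqrt r$ and every restriction $T|_{V_\Lambda}$ has least singular value at least $c\,qk^{-1/2}D^{-1/d}$. Apply Lemma 3.2. □

## 4. Existence of stable erasure recovery matrices

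**Theorem 4.1.** *Let $G$ be a real or complex frame satisfying the minimal redundancy condition for $m$ erasures. Let $m\le k\le r$, and put $L=2k\chi(G)\ln(eN)$. Then $G$ has a $k\times N$ $m$-erasure recovery matrix $M$ with orthonormal rows such that*
$$
\kappa_\Lambda(M)\le L^{Ck/d}\,\sqrt r\,\Big(\frac Dr\Big)^{1/d}\kappa_\Lambda(G)\qquad(|\Lambda|\le m). \tag{3}
$$
*If $k<r$, then $M$ is encoding frame protected.*

As in [1,2,5,12], we obtain the required object from an extremal problem. We minimize an energy which penalizes small values of $\|Tv\|$ for $v\in V_\Lambda$. The penalty is strictly superharmonic under rank-one perturbations of $T$, so a minimizer cannot make $Tv$ small on a large set of vectors $v$. However, if $T$ has large norm on $V_\Lambda$, a single bad vector produces only a thin set of bad vectors. We compensate with a weight, designed so that its contribution to the second variation can be absorbed.

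Let $u_1,\dots,u_N$ be the columns of $H/\max_{|J|=r}\|H_J\|$. For every $m$-sparse $x$,
$$
\chi^{-1}\|x\|\le\Big\|\sum_jx_ju_j\Big\|\le\|x\|. \tag{4}
$$
Also, for every $w\in\mathbb F^r$,
$$
\sum_j\alpha_j|\langle u_j,w\rangle|^2\le\|w\|^2\qquad\text{if }0\le\alpha_j\le1\text{ and }\sum_j\alpha_j\le r. \tag{5}
$$
Indeed, such a sequence $(\alpha_j)$ is a convex combination of indicators of sets of size at most $r$.

For $|\Lambda|=m$ and $x\in\mathbb F^\Lambda$, write $v=\sum_{j\in\Lambda}x_ju_j$. Let $\Omega$ be the disjoint union of the $D$ compact sets
$$
\Omega_\Lambda=\{x\in\mathbb F^\Lambda:1\le\|v\|\le3\}.
$$
On $\Omega_\Lambda$ define, for $j\in\Lambda$ and $w\in\mathbb F^r$,
$$
t_j=\big(|\langle v,u_j\rangle|^2+r^{-1}\big)^{1/2},\qquad a_w=|\langle v,w\rangle|,\qquad b_w=\Big(a_w^2+\sum_{j\in\Lambda}t_j^2|\langle u_j,w\rangle|^2\Big)^{1/2}.
$$
Note that $t_j\le4$. For a finite positive measure $\mu$ on $\Omega$, let
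$$
\mathcal B(\mu)=\max_{\|w\|=1}\int a_w^2\,d\mu
$$
be the upper frame bound of the vectors $v$ with respect to $\mu$.

The proof of Theorem 4.1 rests on three lemmas.

**Lemma 4.2.** *For every such $\mu$,*
$$
\mu(\Omega)\le r\mathcal B(\mu),\qquad \mu(\Omega_\Lambda)\le m\mathcal B(\mu),\qquad \int b_w^2\,d\mu\le3\mathcal B(\mu)\|w\|^2 .
$$

**Proof.** Summing $\int a_w^2\,d\mu$ over an orthonormal basis of $\mathbb F^r$ gives $\mu(\Omega)\le\int\|v\|^2d\mu\le r\mathcal B(\mu)$. Using an orthonormal basis of $V_\Lambda$ gives the second inequality.

For the third, put $h_j=\sum_{\Lambda\ni j}\int_{\Omega_\Lambda}t_j^2\,d\mu$. Since $\|u_j\|\le1$,
$$
h_j\le\mathcal B(\mu)+\mu(\Omega)/r\le2\mathcal B(\mu).
$$
By (5),
$$
\sum_jh_j\le\int\big(\|v\|^2+m/r\big)\,d\mu\le2r\mathcal B(\mu).
$$
A second application of (5) gives $\sum_jh_j|\langle u_j,w\rangle|^2\le2\mathcal B(\mu)\|w\|^2$. Adding $\int a_w^2\,d\mu$ finishes the proof. □

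For a parameter $\lambda>0$, let $\nu$ be the measure given on $\Omega_\Lambda$ by
$$
d\nu=\lambda\,\frac rD\prod_{j\in\Lambda}t_j^{-\beta}\,dx,
$$
where $dx$ is Lebesgue measure on $\mathbb F^\Lambda$.

**Lemma 4.3.** *We have $\mathcal B(\nu)\le\lambda L^{Ck}$.*

**Proof.** The substitution $\xi_j=\langle v,u_j\rangle$, $j\in\Lambda$, is given by a Gram matrix. By (4), its real Jacobian is at least $\chi^{-2\beta m}$. We have $|\xi_j|\le3$, and
$$
\int_{\xi\in\mathbb F,\ |\xi|\le3}\big(|\xi|^2+r^{-1}\big)^{-\beta/2}d\xi\le C\ln(er).
$$
Hence $\nu(\Omega_\Lambda)\le\lambda L^{Ck}r/D$.

On $\Omega_\Lambda$, the Cauchy–Schwarz inequality and (4) give $a_w^2\le9\chi^2\sum_{j\in\Lambda}|\langle u_j,w\rangle|^2$. Each index lies in $Dm/N$ of the sets $\Lambda$. Therefore, for a unit vector $w$,
$$
\int a_w^2\,d\nu\le9\chi^2m\lambda L^{Ck}\cdot\frac rN\sum_{j=1}^N|\langle u_j,w\rangle|^2\le9\chi^2m\lambda L^{Ck},
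$$
by (5). The factor $9\chi^2m$ is at most $L^C$. □

We now define the energy. Put
$$
\eta=\frac1{2k\ln(eN)},\qquad p=\ell-2-\eta,\qquad s=\beta(m-1)=\ell-d .
$$
Then $1/L\le\eta\le1/2$ and $|p|\ge\eta$. Fix $\delta\in(0,1]$. For a $k\times r$ matrix $T$, define on $\Omega_\Lambda$
$$
\rho=\big(\delta^2+\|Tv\|^2\big)^{1/2},\qquad W=\Big(1+\|Tv\|^2+\sum_{j\in\Lambda}t_j^2\|Tu_j\|^2\Big)^{1/2}.
$$
Thus $\delta\le\rho\le W$ and $W\ge1$. The energy
$$
\Phi(T)=\|T\|_F^2+\frac1p\int_\Omega\rho^{-p}W^s\,d\nu
$$
is a smooth function of $T$.

**Lemma 4.4.** *There is an absolute constant $C_1$ such that the following holds for $\lambda=L^{-C_1k}$ and every $\delta\in(0,1]$. The energy $\Phi$ has a minimizer $T$, and*

1. *$\|T\|_F^2\le2kr$;*
2. *the measure $d\mu=\rho^{\eta-\ell}W^s\,d\nu$ satisfies $\mathcal B(\mu)\le12\ell/\eta$.*

**Proof.** Put $\zeta=\eta/(7\ell)$. Since $\zeta^{-\ell}\le L^{Ck}$, Lemma 4.3 allows us to take $C_1$ so large that
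$$
\mathcal B(\nu)\le\frac{\eta\,\zeta^\ell}{12\ell}. \tag{6}
$$

*Existence and part 1.* Suppose first that $p<0$. Then $\rho^{-p}W^s\le W^{2+\eta-d}\le W^2$. Applying Lemma 4.2 to the adjoints of the rows of $T$ gives
$$
\int W^2d\nu\le\mathcal B(\nu)\big(r+3\|T\|_F^2\big).
$$
By (6), $\Phi(T)\ge\frac12\|T\|_F^2-r/6$. Since $\Phi(0)\le0$, a minimizer exists and satisfies part 1.

Suppose next that $p>0$, so that $\ell\ge3$ and $p\ge1/2$. Then $\Phi(T)\ge\|T\|_F^2$, and it suffices to show that $\mathbb E\Phi(T)\le2kr$ for Gaussian $T$. Since $\|v\|\ge1$, polar coordinates in $\mathbb R^\ell$ give $\mathbb E\rho^{1-\ell}\le C$. Since $W\le1+\|Tv\|+4\sum_{j\in\Lambda}\|Tu_j\|$, the $L^{\ell^2}$ norm of $W$ is at most $Ck^2$. Hölder's inequality with exponents $(\ell-1)/p$ and $(\ell-1)/(1+\eta)$ now yields $\mathbb E[\rho^{-p}W^s]\le L^{Ck}$. Thus, by Lemmas 4.2 and 4.3,
$$
\mathbb E\Phi(T)\le kr+\lambda L^{Ck}r\le2kr
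$$
when $C_1$ is large.

*Part 2.* Let $T$ be a minimizer. Choose a unit vector $w$ attaining $\mathcal B(\mu)$, and write $a=a_w$, $b=b_w$. Consider the perturbations $T+zw^*$ with $z\in\mathbb F^k=\mathbb R^\ell$. Let $\nabla$ and $\mathcal L$ denote the gradient and Laplacian in $z$ at $z=0$.

Both $\rho$ and $W$ are Euclidean norms of affine functions of $z$. The linear parts multiply lengths by $a$ and $b$, respectively. Hence
$$
|\nabla\rho|\le a,\qquad \mathcal L(\rho^2)=2\ell a^2,\qquad |\nabla W|\le b,\qquad \mathcal L(W^2)=2\ell b^2.
$$
For a smooth positive function $R$ we have
$$
\mathcal L(R^\gamma)=\gamma R^{\gamma-2}\Big(\tfrac12\mathcal L(R^2)+(\gamma-2)|\nabla R|^2\Big).
$$
Since $p+2=\ell-\eta$, it follows that
$$
\frac1p\mathcal L(\rho^{-p})\le-\eta\rho^{-p-2}a^2,\qquad |\mathcal L(W^s)|\le2\ell^2W^{s-2}b^2 .
$$
Put $g=\rho^{\eta-\ell}W^s$. By the product rule and the arithmetic–geometric mean inequality,
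$$
\begin{aligned}
\frac1p\mathcal L(\rho^{-p}W^s)
&\le g\Big(-\eta a^2+2\ell ab\frac\rho W+\frac{2\ell^2}{\eta}b^2\frac{\rho^2}{W^2}\Big)\\
&\le g\Big(-\frac\eta2a^2+\frac{4\ell^2}{\eta}b^2\frac{\rho^2}{W^2}\Big).
\end{aligned}
$$
At a minimizer $\mathcal L\Phi\ge0$, while $\mathcal L\|T\|_F^2=2\ell$. Therefore
$$
\frac\eta2\mathcal B(\mu)\le2\ell+\frac{4\ell^2}\eta\int b^2\frac{\rho^2}{W^2}\,g\,d\nu. \tag{7}
$$

By Lemma 4.2, the region $\rho\le\zeta W$ contributes at most $3\zeta^2\mathcal B(\mu)$ to the integral. In the remaining region, $g\le\zeta^{\eta-\ell}W^{\eta-d}\le\zeta^{-\ell}$ and $\rho\le W$. That region thus contributes at most $3\zeta^{-\ell}\mathcal B(\nu)$. Using (6) in (7), we obtain
$$
\frac\eta2\mathcal B(\mu)\le2\ell+\frac\eta4\mathcal B(\mu)+\ell,
$$
which proves part 2. □

**Proof of Theorem 4.1.** Take $\lambda$, $T$ and $\mu$ as in Lemma 4.4. Suppose that some $v^0=\sum_{j\in\Lambda}x_j^0u_j$, with $|\Lambda|=m$, satisfies $\|v^0\|=2$ and $\|Tv^0\|\le\delta$. We show that this forces a lower bound on $\delta$.

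By (4), there is $i\in\Lambda$ with $|x_i^0|\ge2/\sqrt m$. Let $Q$ be the set of $x\in\mathbb F^\Lambda$ for which
$$
v=\omega v^0+\sum_{j\in\Lambda\setminus\{i\}}y_ju_j,\qquad |\omega-1|\le\frac14,\qquad |y_j|\le\frac{\delta}{2m(1+\|Tu_j\|)},
$$
where $\omega,y_j\in\mathbb F$. On $Q$ we have $\|v-v^0\|\le1$ and $\rho\le3\delta$. In particular $Q\subset\Omega_\Lambda$.

The map $(\omega,y)\mapsto x$ has real Jacobian $|x_i^0|^\beta$, so
$$
\operatorname{vol}(Q)\ge L^{-Ck}\,\delta^s\prod_{j\in\Lambda\setminus\{i\}}(1+\|Tu_j\|)^{-\beta}.
$$
At every point of $\Omega_\Lambda$ we have $t_i\le4$ and $t_j(1+\|Tu_j\|)\le5W$. Hence
$$
W^s\prod_{j\in\Lambda}t_j^{-\beta}\ge5^{-\beta m}\prod_{j\in\Lambda\setminus\{i\}}(1+\|Tu_j\|)^{\beta}.
$$
The products in the last two displays cancel, and we get
$$
\mu(Q)\ge L^{-Ck}\,\frac rD\,\delta^{\eta-d}.
$$
On the other hand, $\mu(Q)\le12m\ell/\eta\le L^C$ by Lemmas 4.2 and 4.4. So there is an absolute constant $C_2$ such that our supposition implies $\delta^{d-\eta}>L^{-C_2k}r/D$.

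Now choose
$$
\delta=\big(L^{-C_2k}r/D\big)^{1/(d-\eta)}.
$$
This is at most $1$, because $r<N\le D$. For this $\delta$ no such $v^0$ exists. Thus $\|Tv\|\ge\delta\|v\|/2$ on every $V_\Lambda$, and Lemma 3.2 applies with $\theta=\delta/(2\sqrt{2kr})$.

Finally, $1/(d-\eta)\le\min\{2/d,\ 1/d+2\eta\}$ and $D^{2\eta}\le e$. Hence
$$
\delta\ge e^{-1}L^{-2C_2k/d}(r/D)^{1/d}.
$$
Since $k/d\ge1/2$, this gives (3). □

## 5. Limits of noise mitigation

We now show that, for fixed $k$, the gain $r^{1/d}$ in (3) is the largest possible up to logarithms.

**Theorem 5.1.** *There is an absolute constant $C_3$ with the following property. Suppose that $1\le m\le k\le r$ and*
$$
r\ge C_3m\ln N,\qquad N\ge(2m)^{C_3k/m}\,r\ln N,\qquad N>r. \tag{8}
$$
*Then there is a Parseval frame $G$ of length $N$ for $\mathbb F^{N-r}$ which satisfies the minimal redundancy condition for $m$ erasures, with*
$$
\kappa(G)\le4\sqrt{N/r},\qquad \chi(G)\le C\sqrt{\ln N},
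$$
*such that every $k\times N$ $m$-erasure recovery matrix $M$ for $G$ satisfies*
$$
\kappa(M)\ge c\,\frac{\sqrt{kN}}q\Big(\frac{D}{k^3r\ln N}\Big)^{1/d}. \tag{9}
$$

The frame will be random. Second moment arguments for finding an ill-conditioned submatrix of one Gaussian matrix appear in [13,14]. To exclude all recovery matrices at once, we need an exponentially small failure probability. We get it from a weighted form of Janson's inequality [9], whose proof we adapt.

**Lemma 5.2.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb F^k$. Let $\phi\ge0$ be a bounded, measurable, symmetric function on $(\mathbb F^k)^m$ with mean $\bar\phi>0$. Let $\phi_j$ be its integral over the last $m-j$ variables, and put*
$$
R_j=\bar\phi^{-2}\int\phi_j^2\,d\gamma^j,\qquad S=\sum_{j=1}^m\binom mj^2\frac{j!}{N^j}R_j .
$$
*The probability that $\phi$ vanishes on all $m$-element subsets of $N$ independent samples from $\gamma$ is at most $2e^{-1/S}$.*

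**Proof.** Let $\Pi$ be a Poisson process with intensity $N\gamma$, and let $Z$ be the sum of $\phi$ over its $m$-element subsets. For an $m$-tuple $x$, let $Z_x$ be the sum of $\phi$ over the $m$-element subsets of $\Pi\cup x$ which meet $x$. Put $\psi(t)=\mathbb Ee^{-tZ}$. The Mecke formula [11, Theorem 4.4] gives
$$
-\psi'(t)=\frac{N^m}{m!}\int\phi(x)\,\mathbb E\big[e^{-tZ}e^{-tZ_x}\big]\,d\gamma^m(x).
$$
Both exponentials are decreasing functions of $\Pi$, so they are positively correlated by the Harris–FKG inequality [11, Theorem 20.4]. Jensen's inequality then gives $-\psi'(t)\ge\psi(t)(\mathbb EZ)e^{-th}$, where
$$
h=\frac1{\bar\phi}\int\phi(x)\,\mathbb EZ_x\,d\gamma^m(x)=\sum_{j=1}^m\binom mj\frac{N^{m-j}}{(m-j)!}\,\bar\phi R_j=S\,\mathbb EZ.
$$
Integrating $-\psi'/\psi$ over $t\ge0$ yields $\mathbb P(Z=0)\le e^{-1/S}$. The lemma follows, since $\Pi$ has at most $N$ points with probability at least $1/2$. □

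**Lemma 5.3.** *There is an absolute constant $C_0$ such that the set $\mathcal A$ of unit vectors $a\in\mathbb F^m$ satisfying*
$$
\|a_{J^c}\|^2\ge(2m)^{-C_0|J|/m}\qquad\text{for all }J\subsetneq\{1,\dots,m\}
$$
*has normalized surface measure at least $1/2$.*

**Proof.** The case $m=1$ is trivial. For a uniform unit vector we have the standard bounds $\mathbb P(|a_1|^2\le t/m)\le C\sqrt t$ and $\mathbb P(|a_1|^2\ge t/m)\le2e^{-ct}$. By a union bound and Markov's inequality, with probability at least $1/2$ both of the following hold:

- $c/m^3\le|a_i|^2\le C\ln(2m)/m$ for all $i$;
- at most $m/4$ coordinates satisfy $|a_i|^2<c/m$.

Fix these constants and put $y=|J|/m$. If $Cy\ln(2m)\le1/2$, then
$$
\|a_{J^c}\|^2\ge1-Cy\ln(2m)\ge(2m)^{-2Cy}.
$$
If $Cy\ln(2m)>1/2$ and $y\le1/2$, then $\|a_{J^c}\|^2\ge c/4$, while $(2m)^{-C_0y}\le e^{-C_0/(2C)}$. If $y>1/2$, then $\|a_{J^c}\|^2\ge c/m^3$. A large $C_0$ covers all three cases. □

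**Lemma 5.4.** *Put $A=(2m)^{(C_0+2)k/m}$. Let $X$ be a $k\times N$ Gaussian matrix with $N\ge A$, and let $0<\alpha\le1$. Then*
$$
\mathbb P\Big(\min_{|\Lambda|=m}\sigma_{\min}(X_\Lambda)^2>\frac{2\alpha q^2}k\Big)\le2\exp\bigg(-\Big(\frac{8A}N+\frac{8k}{D}\Big(\frac6\alpha\Big)^{d/2}\Big)^{-1}\bigg).
$$

**Proof.** Put $\tau=\alpha q/k$ and $z=1/(1+\tau)$. Let $a,b$ be independent and uniform on $\mathcal A$. For a $k\times m$ matrix $Y$ define
$$
\phi^+(Y)=\mathbb E_a\,e^{-\beta\|Ya\|^2/(2\tau)},\qquad \phi(Y)=\phi^+(Y)\,\mathbf 1\{\sigma_{\min}(Y)^2\le2q\tau\}.
$$
Both functions are symmetric in the columns of $Y$.

Fix $a$ and tilt the Gaussian law of $Y$ by $e^{-\beta\|Ya\|^2/(2\tau)}$. Under the tilted law, $Ya$ has independent Gaussian entries of variance $\tau/(1+\tau)$, and is independent of $Y|_{a^\perp}$. The space $Y(a^\perp)$ has codimension $q$ almost surely. So $\operatorname{dist}(Ya,Y(a^\perp))^2$, which is at least $\sigma_{\min}(Y)^2$, has mean at most $q\tau$. Markov's inequality gives
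$$
\bar\phi\ge\tfrac12\mathbb E\phi^+=\tfrac12(1+1/\tau)^{-\ell/2}.
$$

Let $Y,Y'$ be Gaussian matrices which share the columns in $J=\{1,\dots,j\}$ and are otherwise independent. Corresponding entries of $Ya$ and $Y'b$ have correlation of modulus $\varrho=|\langle a_J,b_J\rangle|$. Hence
$$
\mathbb E_{Y,Y'}\,e^{-\beta(\|Ya\|^2+\|Y'b\|^2)/(2\tau)}=\big((1+1/\tau)^2-\varrho^2/\tau^2\big)^{-\ell/2}.
$$
Since $\phi\le\phi^+$ and $z^2\le z$, we conclude that
$$
R_j\le4\,\mathbb E_{a,b}(1-z\varrho^2)^{-\ell/2}. \tag{10}
$$

For $j<m$ we have $1-\varrho^2\ge\|a_{J^c}\|^2$, so $R_j\le4(2m)^{C_0jk/m}$. The terms of $S$ with $j<m$ therefore sum to at most
$$
4\sum_{j\ge1}\frac{(A/N)^j}{j!}\le\frac{8A}N .
$$

For $j=m$, we replace $b$ in (10) by a uniform unit vector, at the cost of a factor $2$. Then $\xi=\varrho^2$ has moments $\mathbb E\xi^i=(\beta/2)_i/(\beta m/2)_i$, in rising factorial notation. Euler's transformation
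$$
{}_2F_1(x_1,x_2;x_3;z)=(1-z)^{x_3-x_1-x_2}\,{}_2F_1(x_3-x_1,x_3-x_2;x_3;z),
$$
with $(x_1,x_2,x_3)=(\ell/2,\beta/2,\beta m/2)$, reads
$$
\mathbb E(1-z\xi)^{-\ell/2}=(1-z)^{-d/2}\,\mathbb E(1-z+z\xi)^{(d-\beta)/2}.
$$
We have $\tau/2\le1-z\le\tau\le q/k$, and
$$
\mathbb E\xi^q=\prod_{i=0}^{q-1}\frac{\beta+2i}{\beta m+2i}\le\Big(\frac{2q}k\Big)^q.
$$
Thus $1-z+z\xi$ has $L^q$ norm at most $3q/k$. Since $(d-\beta)/2\le q$,
$$
R_m\le8(2/\tau)^{d/2}(3q/k)^{(d-\beta)/2}\le8k(6/\alpha)^{d/2}.
$$
The coefficient of $R_m$ in $S$ is $m!/N^m\le1/D$. Lemma 5.2 completes the proof. □

**Proof of Theorem 5.1.** Let $Y$ be an $r\times N$ Gaussian matrix. By (G1), (8) and union bounds, the following hold with probability at least $3/4$:

- (a) all singular values of $Y$ lie in $[\sqrt N/2,\,2\sqrt N]$;
- (b) $\frac12\sqrt r\|x\|\le\|Yx\|\le2\sqrt r\|x\|$ for all $m$-sparse $x$;
- (c) $\|Y_J\|\le C\sqrt{r\ln N}$ for all $|J|=r$.

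Let $G$ be a frame whose analysis operator is an isometry onto $\ker Y$. We may take $H=(YY^*)^{-1/2}Y$. Then (a)–(c) give the minimal redundancy condition and the stated bounds on $\kappa(G)$ and $\chi(G)$.

Let $\mathcal U$ be the set of $k\times r$ matrices with orthonormal rows. The rows of any $k\times N$ recovery matrix $M$ lie in the row space of $UY$ for some $U\in\mathcal U$. Let $x$ be a unit vector supported on $\Lambda$, where $|\Lambda|\le m$, and put $x'=(UY)^\dagger UYx$. Then $M_\Lambda^\dagger Mx'=M_\Lambda^\dagger Mx=x_\Lambda$. By (a), $\|x'\|\le2\|UYx\|/\sqrt N$. Hence (1) gives
$$
\kappa(M)\ge\frac{\sqrt N}{2\|UYx\|}. \tag{11}
$$

Put
$$
B=5k^2r\ln N,\qquad \alpha=6\Big(\frac{16kB}D\Big)^{2/d}.
$$
Since $k\le(2m)^{k/m}$, condition (8) with $C_3$ large gives $N\ge16B\max\{A,km\}$.

Suppose first that $\alpha\le1$, and put $\delta=q\sqrt{2\alpha/k}$. For fixed $U\in\mathcal U$ the matrix $UY$ is Gaussian. By Lemma 5.4, except with probability $2e^{-B}$, some $m$-sparse unit vector satisfies $\|UYx\|\le\delta$.

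By the volumetric bound, $\mathcal U$ has a net of mesh $\delta/(2\sqrt r)$ in operator norm with at most $(1+4\sqrt r/\delta)^{2kr}$ elements. Since $\alpha\ge D^{-2}$, this is at most
$$
(4rD)^{2kr}\le N^{4k^2r}.
$$
So the conclusion holds at all points of the net, except with probability $2N^{-k^2r}\le1/4$. Fix $Y$ with this property and with (a)–(c). By (b), every $U\in\mathcal U$ admits an $m$-sparse unit vector with $\|UYx\|\le2\delta$. Now (11) gives $\kappa(M)\ge\sqrt N/(4\delta)$, which implies (9).

Suppose next that $\alpha>1$. Then $q\ge m$, for otherwise
$$
D\ge(N/m)^{q+1}\ge16kB\cdot6^q
$$
would force $\alpha\le1$. Hence $k\le2q$. Fix any $Y$ satisfying (a)–(c). By (a), some column of $UY$ has norm at most $2\sqrt k$, so (11) gives
$$
\kappa(M)\ge\tfrac14\sqrt{N/k}\ge\frac{\sqrt{kN}}{8q}.
$$
Since $\alpha>1$ means $(D/(16kB))^{1/d}<\sqrt6$, this again implies (9). □

Together, the two theorems determine the exponent of $N$.

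**Corollary 5.5.** *Fix $1\le m\le k$. There are positive constants $C_k,c_k$, depending only on $k$, such that the following hold.*

1. *Every frame $G$ with $N-n>k$ which satisfies the minimal redundancy condition for $m$ erasures has an encoding frame protected $k\times N$ $m$-erasure recovery matrix with*
$$
\kappa(M)\le\big(2\kappa(G)\ln(eN)\big)^{C_k}N^{\frac12+\frac{m-1}d}.
$$
2. *For all sufficiently large $N$ there is such a frame, Parseval and with $\kappa(G)\le C_k\sqrt{\ln N}$, for which every $k\times N$ $m$-erasure recovery matrix satisfies*
$$
\kappa(M)\ge c_kN^{\frac12+\frac{m-1}d}.
$$
3. *For all sufficiently large $N$, a $k\times N$ Gaussian matrix satisfies $\kappa(M)\ge c_kN^{\frac12+\frac md}$ with probability at least $0.9$.*

**Proof.** Part 1 follows from Theorem 4.1, since $\chi\le\kappa(G)$ and $N/\kappa(G)^2\le r\le N$. For part 2, apply Theorem 5.1 with $r=\lfloor N(2m)^{-C_3k/m}/\ln N\rfloor$. For part 3, apply Lemma 5.4 with $\alpha=6(80k/D)^{2/d}$; the failure probability is at most $2e^{-5}$ for large $N$. Then use (G1) and the argument for (11), with $M$ in place of $UY$. □

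**Remark 5.6.**

(1) For the frames of Theorem 5.1 and fixed $k$, the bounds (3) and (9) agree up to a power of $\ln N$ for every $r$ allowed by (8). If instead $d\ge\ln N$ and (8) holds, then (2) and (9) agree up to an absolute constant. In that range a random recovery matrix is already optimal in order for these frames.

(2) The lower bound does not depend on the reconstruction formula. Any procedure, linear or not, which is exact on all of $\ker M$ has worst-case amplification at least $\sup_{0\ne y\in\ker M}\|y\|/\|y_{\Lambda^c}\|$. By the proof of Lemma 2.1, this equals $\kappa_\Lambda(M')$, where $M'$ has the same kernel as $M$ and its nonzero rows are orthonormal. Theorem 5.1 applies to $M'$.

## 6. Concluding remarks

We have strengthened the existence theorem of [6] by adding a bound on the amplification of arbitrary noise. The bound holds over both fields, for every frame covered by that theorem, and for every number of rows from $m$ to $N-n$. For fixed $m$ and $k$, and for frames with polylogarithmic $\kappa(G)$, its exponent $1/2+(m-1)/d$ is optimal in the worst case.

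The results have some limits. The energy $\Phi$ contains $\binom Nm$ integrals, so the proof does not give an efficient algorithm for large $m$. Our lower bound concerns arbitrary noise and the error in the completed coefficients. It does not conflict with the much smaller amplification of sparse noise in [6, Theorem 6.5], and a particular decoding frame may reduce the error further. Finally, condition (8) excludes the case where $m$ is proportional to $N$, and we have not determined the optimal amplification there.
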